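# Safe Observer-Controller Synthesis using Generic Sensors: A Sharp Count for Nondegenerate Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many generic sensors are needed to keep a disturbed nonlinear system safe. We consider smooth control-affine systems with bounded inputs and a compact safe set that satisfies a strict barrier condition. There are $k_1$ matched disturbances, which the actuators are strong enough to cancel, and $k_2$ unmatched ones. Let $\ell$ be the largest number such that any $\ell$ boundary states share a strictly safe input. We prove that for almost every measurement map with
$$k_1+k_2+\lfloor k_2/\ell\rfloor+1$$
outputs and every small $\varepsilon>0$, a Lipschitz observer-controller maintains safety from every unknown initial state with safety margin $\varepsilon$, provided the measurement noise is below a fixed power of $\varepsilon$. The disturbances need not be small, and the count does not involve the state dimension. Additional rate-bounded disturbances enter only through $\ell$, provided the other disturbances cannot mask the actuators.

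The count is sharp for every nondegenerate system, meaning one that satisfies a rank condition and has $\ell+1$ strictly conflicting boundary states. With fewer outputs, an open set of measurement maps defeats every causal controller at a fixed margin, however small the positive noise bound.

## I. Introduction

A safety certificate is useful only if the controller can tell which inputs it permits. Control Barrier Functions (CBFs) [1], [2] describe the safe inputs at each state, but a physical system usually has fewer sensors than states and is driven by disturbances that are not measured. Before designing an observer, one would like to know whether the sensors carry enough information for safety at all.

Measurement-Robust CBFs [3] assume an approximate inverse of the measurement map. Agrawal and Panagou [4] replace this inverse by an observer with a known error bound, and argue that observers and controllers must be designed together. Their second approach seeks one input that is safe for every state the observer cannot exclude. Later work computes such inputs by duality [5], guarantees feasibility under input bounds through backup controllers [6], and confines the system to regions where a common input exists [7]. For linear systems, it is enough to estimate certain functionals of the state [8]. These works take the sensors as given, and the nonlinear ones also assume an estimator with a known error bound.

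Sensor counts have been studied for estimation. One generic output makes a generic autonomous system observable [9], [10]. With known inputs, observability is generic when outputs outnumber inputs [11]. One unknown function is generically identifiable from three outputs, but not from two [12], and multivariate outputs give delay embeddings of discrete-time systems with dynamical noise [13]. These results suggest $2k+1$ sensors for $k$ disturbances. That count overlooks two facts. The controller can probe the system, and states that share a safe input need not be distinguished.

The main contribution of this paper is a count that uses both facts (Theorem 1). Under a strict barrier condition on a compact safe set and an actuator authority condition, each matched disturbance costs one sensor and each unmatched disturbance costs $1+1/\ell$. Rate-bounded disturbances add no term. The total is rounded down and one sensor is added. No observer or observability property is assumed. We construct a linear observer and an always-feasible Lipschitz controller, and prove a matching lower bound against all causal controllers for each nondegenerate system.

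Several earlier ideas enter the proof. The common safe input comes from [4], and the notion of "almost every" and the covering argument from [14]. Counting multiple points of generic maps goes back to Hurewicz [15]. Signal injection is a known source of extra measurements [16], and our elimination of unknown inputs resembles the inversion algorithm of [17]. The technical core is a quantitative elimination argument for $\ell+1$ copies of the system, driven by a probe that overpowers the matched disturbance on many time scales at once.

## II. Preliminaries and Background

*Notation:* Smooth means $C^\infty$, and $(s)_+=\max\{s,0\}$. For a vector field $Y$ and a function $\varphi$, $Y\varphi$ is the Lie derivative and $Y^j\varphi$ is its $j$-th iterate. The letter $C$ denotes constants that may change between occurrences. They do not depend on the trajectories or on the small parameters $\sigma,\tau,\varepsilon$.

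### 1) System

Consider
$$
\dot x=F(x,u,d,w)=f(x)+g(x)u+g_d(x)d+g_w(x)w,\qquad y=c(x)+v,\tag{1}
$$
where $x\in\mathbb R^n$, $y\in\mathbb R^{n_y}$ and all maps are smooth. The signals take values $u\in\mathcal U\subset\mathbb R^m$, $d\in\mathcal D\subset\mathbb R^k$ and $w\in\mathcal W\subset\mathbb R^{n_w}$. These sets are compact and convex with nonempty interior. We take $m\ge1$ and allow $k=0$ or $n_w=0$.

The disturbance $d$ is only assumed measurable. The disturbance $w$ is *rate-bounded*: it is Lipschitz in time with a known, arbitrarily large constant. The noise is measurable, with $\|v(t)\|\le\bar v$ for all $t$.

Write $k=k_1+k_2$ and $g_d=[\,g_1\ \ g_2\,]$, where $g_1$ consists of the first $k_1$ columns of $g$. Split $d=(d',d'')$ and $u=(u',u'')$ with $d',u'\in\mathbb R^{k_1}$, and put $Ed=(d',0)\in\mathbb R^m$. We call $d'$ *matched* and $d''$ *unmatched*.

### 2) Safety

Let $h$ be continuously differentiable, and define
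$$\mathcal S=\{h\ge0\},\qquad \mathcal S_\varepsilon=\{h\ge\varepsilon\},\qquad \Sigma=\{h=0\}.$$
A *causal controller* maps output signals to measurable $\mathcal U$-valued inputs, so that outputs agreeing on $[0,t)$ give inputs agreeing almost everywhere on $[0,t)$. It is *safe from* $\mathcal S_\varepsilon$ if every closed-loop trajectory starting in $\mathcal S_\varepsilon$ stays in $\mathcal S$. The controller is not told $x(0)$.

**Definition 1.** A sensor map $c$ is *lossless* if for every $\varepsilon>0$ there is $\bar v>0$ for which some causal controller is safe from $\mathcal S_\varepsilon$.

**Definition 2** (following [14]). A property holds for *almost every* sensor map if there is a finite-dimensional space $Q$ of smooth maps such that, for every smooth $c^0$, the property holds for $c^0+q$ for Lebesgue-almost every $q\in Q$.

Such a property holds on a dense set. In particular, it cannot fail throughout a nonempty $C^1$-open set.

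### 3) Control Barrier Functions

The worst-case derivative of $h$ is
$$H(x,u)=\min_{d\in\mathcal D,\,w\in\mathcal W}\nabla h(x)F(x,u,d,w).$$
It is continuous, and affine in $u$. Define
$$
\mu_j=\min_{x_1,\dots,x_j\in\Sigma}\ \max_{u\in\mathcal U}\ \min_{i}H(x_i,u).\tag{2}
$$
Then $\mu_1\ge\mu_2\ge\cdots$, and $\mu_j>0$ means that any $j$ boundary states share a strictly safe input.

**Assumption 1** (Strict barrier). $\mathcal S$ is nonempty and compact, and $\mu_1>0$.

This is the strict boundary form of the robust CBF condition for state feedback. If $\mu_{m+1}>0$, Helly's theorem gives one constant input with $H>0$ on all of $\Sigma$, and no sensor is needed. We set this case aside.

**Definition 3.** The *sharing number* $\ell\in\{1,\dots,m\}$ is the largest $j$ with $\mu_j>0$.

**Assumption 2** (Actuator authority).

(a) There is $u_0$ with $u_0-Ed\in\operatorname{int}\mathcal U$ for all $d\in\mathcal D$.

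(b) If $n_w>0$, then for every $x\in\Sigma$ there are $u,\tilde u\in\mathcal U$ with $g(x)(u-\tilde u)\notin g_d(x)(\mathcal D-\mathcal D)$.

Part (a) says that the matched disturbance could be cancelled if it were known. It holds automatically when $k_1=0$. Part (b) says that $d$ cannot mask every change of input.

**Problem 1.** Find the least $n_y$ for which almost every sensor map is lossless, and synthesize the observer-controller.

## III. Main Results

The following condition is used only for the lower bound.

**Assumption 3** (Nondegeneracy). $\mu_{\ell+1}<0$, and $[\,f\ \ g\ \ g_2\,]$ has full column rank on a dense subset of $\Sigma$.

The first part excludes only the tie $\mu_{\ell+1}=0$. The second requires $n\ge m+k_2+1$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let*
$$n^*=k_1+k_2+\lfloor k_2/\ell\rfloor+1.$$

*(a) If $n_y\ge n^*$, almost every sensor map is lossless. More precisely, there is an integer $b$, depending only on $(n,k_1,k_2,\ell)$, with the following property. For almost every $c$ and all sufficiently small $\varepsilon>0$, there are a linear observer with state $\zeta$ of dimension $O(\varepsilon^{-4b})$ and a controller $\pi(t,\zeta,y)\in\mathcal U$ that are safe from $\mathcal S_\varepsilon$ whenever $\bar v\le\varepsilon^{2b+1}$. The controller is piecewise continuous in $t$ and Lipschitz in $(\zeta,y)$.*

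*(b) If Assumption 3 also holds and $n_y<n^*$, there are $\varepsilon_0>0$ and a nonempty $C^1$-open set of smooth sensor maps for which no causal controller is safe from $\mathcal S_{\varepsilon_0}$, for any $\bar v>0$.*

Sections III-A and III-B prove (a), and Section III-C proves (b).

### A. Separating States by Probing

Let $\Omega$ be the closed unit neighborhood of $\mathcal S$. Let $M\ge1$ bound $\|F\|$ and $|\nabla h\,F|$ on $\Omega\times\mathcal U\times\mathcal D\times\mathcal W$, and put $\mu=\mu_\ell/4$. By compactness, we can fix $\rho\in(0,1/10)$ and a $\rho$-net $u^1,\dots,u^R$ of $\mathcal U$ with these properties:

- **(N1)** $|H(x,u)-H(\tilde x,\tilde u)|\le\mu$ whenever $x,\tilde x\in\Omega$, $u,\tilde u\in\mathcal U$, $\|x-\tilde x\|\le7\rho$ and $\|u-\tilde u\|\le\rho$.
- **(N2)** For every $d\in\mathcal D$, the closed ball of radius $2\rho$ about $u_0-Ed$ lies in $\mathcal U$.
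- **(N3)** If $n_w>0$, then $\max_{s,s'}\operatorname{dist}\big(g(x)(u^s-u^{s'}),\,g_d(x)(\mathcal D-\mathcal D)\big)$ is bounded away from zero for $x$ within $3\rho$ of $\Sigma$.

Fix a finite $\rho$-net $\{x^\nu\}$ of $\Sigma$. The *cell* $B_\nu$ is the closed ball of radius $3\rho$ about $x^\nu$. Two cells are *distant* if their centers are more than $7\rho$ apart.

**Definition 4.** Let $1/\tau$ be an integer larger than $R$. For $j\ge1$, a *level-$j$ interval* is an interval $[i\tau^j,(i+1)\tau^j]\subset[0,\tau]$ with $i$ an integer. The *probe of depth $b$* is the input on $[0,\tau]$ built as follows. Start from the constant $u^1$. For $j=1,\dots,b$ in this order, and in every level-$j$ interval, overwrite the input by $u^s$ on the $s$-th level-$(j+1)$ subinterval, for $s=1,\dots,R$.

The probe is piecewise constant. Every level-$j$ interval $I$ with $j\le b$ contains subintervals $I^1,\dots,I^R$ of length $\tau^{j+1}$ such that the input equals $u^s$ on all but a fraction at most $bR\tau$ of $I^s$.

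Let $\mathcal T_\nu$ be the set of trajectories $\xi:[0,\tau]\to B_\nu$ of (1) under the probe and any admissible $d,w$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $n_y\ge n^*$. There is a depth $b=b(n,k_1,k_2,\ell)$ such that, for almost every $c$ and all sufficiently small $\tau$,*
$$
\max_{1\le i\le\ell}\ \max_{t\in[0,\tau]}\|c(\xi_i(t))-c(\xi_0(t))\|>\tau^b\tag{3}
$$
*whenever $B_{\nu_0},\dots,B_{\nu_\ell}$ are pairwise distant and $\xi_i\in\mathcal T_{\nu_i}$.*

The proof uses two lemmas. There are finitely many tuples of cells, so we fix one. Put
$$Z=B_{\nu_0}\times\dots\times B_{\nu_\ell}\subset\mathbb R^N,\qquad N=(\ell+1)n,\qquad P=\ell k+k_2+1.$$
The condition $n_y\ge n^*$ is equivalent to $\ell n_y\ge P$.

Let $d_i,w_i$ be the disturbances driving $\xi_i$. The joint trajectory $z=(\xi_0,\dots,\xi_\ell)$ satisfies
$$
\dot z=X(z)a(t)+\delta(t),\qquad a=\big(1,\ u'',\ (u'+d_i',\,d_i'')_{i=0}^{\ell}\big).\tag{4}
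$$
The first column of $X$ stacks the drifts $f(z_i)$. The next $m-k_1$ columns stack the last columns of $g(z_i)$. The remaining columns form $\operatorname{diag}(g_d(z_0),\dots,g_d(z_\ell))$. The term $\delta=(g_w(\xi_i)w_i)_i$ is uniformly Lipschitz in time. A superscript $(i)$ denotes the block of rows belonging to $z_i$.

The vector $a$ has $1+(m-k_1)+(\ell+1)k=P+m$ entries. The first lemma shows that the probe forces $a$ to vary too much to obey $P$ independent linear constraints. We will then show that nearly equal outputs impose $P$ such constraints.

For a level-$j$ interval $I$ with $j\le b$, let $\bar a^s$ be the mean of $a$ over $I^s$. The *test vectors* of $I$ are defined in two cases:

- If $n_w=0$, they are the vectors $\bar a^s$.
- If $n_w>0$, they are the differences $\bar a^s-\bar a^{s'}$. Their first entry is zero. When working with them, we delete this entry and the first column of $X$.

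In both cases the test vectors are uniformly bounded.

**Lemma 1.** *Fix $b$. There is $\gamma>0$ such that the following hold for small $\tau$, every level-$j$ interval $I$ with $j\le b$, and every $t\in I$.*

*(i) For every smooth $\psi$ and every test vector $a$,*
$$|\nabla\psi(z(t))X(z(t))a|\le C_\psi\Big(\tau^j+\tau^{-j-1}\max_I|\psi(z)|\Big).$$

*(ii) For every $i$, some test vector satisfies $\|X^{(i)}(z(t))a\|\ge\gamma$.*

*(iii) No linear subspace of codimension $P$ is within distance $\gamma$ of all the test vectors.*

*Proof.* (i) By (4), the mean of $\frac{d}{dt}\psi(z)$ over $I^s$ equals
$$\nabla\psi(z(t))\big(X(z(t))\bar a^s+\delta(t)\big)+O(\tau^j).$$
Its absolute value is at most $2\tau^{-j-1}\max_I|\psi(z)|$. The term $\delta(t)$ vanishes if $n_w=0$, and cancels in the differences otherwise.

(ii) The mean of the input over $I^s$ is $u^s+O(\tau)$. The mean $\bar d_i^s$ of $d_i$ lies in $\mathcal D$ by convexity.

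If $n_w=0$, then $X^{(i)}\bar a^s=f+gu^s+g_d\bar d_i^s+O(\tau)$, evaluated at $\xi_i(t)$. By (N1), some $s$ has $H(\xi_i(t),u^s)\ge3\mu$. Since $\nabla h$ is bounded on $\Omega$, this vector is bounded away from zero.

If $n_w>0$, then $X^{(i)}(\bar a^s-\bar a^{s'})=g(u^s-u^{s'})+g_d(\bar d_i^s-\bar d_i^{s'})+O(\tau)$, and (N3) applies.

(iii) Suppose such a subspace exists. Then all $\bar a^s$ are within $\gamma$ of a subspace of $\mathbb R^{P+m}$ of dimension at most $m$. When $n_w>0$, this follows by adjoining $\bar a^1$ to the given subspace, which has dimension $m-1$.

Project onto the $m+1$ coordinates $(1,u+Ed_0)$. The image of the subspace is proper, so some unit vector $(\lambda_0,\lambda)$ satisfies
$$
|\lambda_0+\lambda^T(u^s+E\bar d_0^s)|\le\gamma+C\tau\le2\gamma\quad\text{for all }s.\tag{5}
$$
If $\lambda\ne0$, let $d^\pm$ minimize $\pm\lambda^TEd$ over $\mathcal D$. By (N2), $u_0-Ed^\pm\pm2\rho\lambda/\|\lambda\|\in\mathcal U$. Net points $u^{s_\pm}$ within $\rho$ of these two inputs satisfy
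$$\pm\lambda^T(u^{s_\pm}+Ed-u_0)\ge\rho\|\lambda\|\quad\text{for all }d\in\mathcal D.$$
Hence (5) gives $\|\lambda\|\le2\gamma/\rho$, which also holds if $\lambda=0$. Then (5) gives $|\lambda_0|\le C\gamma$. For small $\gamma$, this contradicts the unit length of $(\lambda_0,\lambda)$. ∎

Let $\mathcal P$ be the space of real polynomials on $\mathbb R^n$ of degree at most $N$, with a fixed Euclidean norm. Put $\kappa=N(N+1)/2+1$.

**Lemma 2.** *Fix an index $i$, a smooth vector field $Y$ and a smooth function $\varphi^0$ on $Z$. For almost every $q\in\mathcal P$, there is $\beta>0$ such that $\varphi(z)=\varphi^0(z)+q(z_i)$ satisfies*
$$
\max_{0\le j\le N}|Y^j\varphi(z)|\ge\beta\,\|Y^{(i)}(z)\|^\kappa\quad\text{for all }z\in Z.\tag{6}
$$

*Proof.* It suffices to consider $q$ in a fixed ball. For $\sigma\in(0,1]$, let $Z_\sigma=\{z\in Z:\|Y^{(i)}(z)\|\ge\sigma\}$ and $\eta=\sigma^\kappa$.

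Fix $z\in Z_\sigma$. Let $\lambda$ be the affine function on $\mathbb R^n$ that vanishes at $z_i$ and has unit gradient along $Y^{(i)}(z)$. Regard it as a function of the $i$-th block. At $z$,
$$Y^j(\lambda^s)=0\quad(j<s),\qquad Y^s(\lambda^s)=s!\,\|Y^{(i)}(z)\|^s.$$
Thus, on each coset of $\operatorname{span}\{1,\lambda,\dots,\lambda^N\}$, the affine map $q\mapsto(Y^j\varphi(z))_{j=0}^N$ is triangular, with determinant at least $\sigma^{\kappa-1}$. The polynomials $\lambda^s$ have uniformly bounded norms. By Fubini's theorem, the set of $q$ with $\max_j|Y^j\varphi(z)|\le C\eta$ has measure $O(\eta^{N+1}\sigma^{1-\kappa})$.

Cover $Z_\sigma$ by $O(\eta^{-N})$ balls of radius $\eta$ centered in $Z_\sigma$. The functions $Y^j\varphi$ are uniformly Lipschitz. Therefore the set of $q$ for which $\max_j|Y^j\varphi|\le\eta$ somewhere in $Z_\sigma$ has measure $O(\eta\sigma^{1-\kappa})=O(\sigma)$.

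By the Borel–Cantelli lemma, almost every $q$ avoids these sets for all dyadic $\sigma$ below some $\sigma_0(q)>0$. Given $z$ with $Y^{(i)}(z)\ne0$, take the largest dyadic $\sigma\le\min\{\sigma_0,\|Y^{(i)}(z)\|\}$. Since $Y$ is bounded, (6) follows. ∎

*Proof of Theorem 2.* **First, we define the perturbations.** Choose smooth functions $\chi_\nu$ equal to one on $B_\nu$ and supported within $4\rho$ of $x^\nu$. Then $\chi_\nu$ vanishes on every cell distant from $B_\nu$. Take
$$c=c^0+\sum_\nu\chi_\nu q^\nu,\qquad q^\nu\in\mathcal P^{n_y}.$$
Since $\ell n_y\ge P$, we can choose $P$ distinct pairs $(i_p,j_p)\in\{1,\dots,\ell\}\times\{1,\dots,n_y\}$. Put
$$\varphi_p(z)=c_{j_p}(z_{i_p})-c_{j_p}(z_0),\qquad p=1,\dots,P.$$
Let $q_p$ be component $j_p$ of $q^{\nu_{i_p}}$, and fix all polynomials other than $q_1,\dots,q_P$. On $Z$ we have $\varphi_p=\varphi_p^0+q_p(z_{i_p})$, where $\varphi^0_p$ does not depend on $q_1,\dots,q_P$.

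**Second, we define the elimination.** A *stage-$p$ list* consists of functions $\psi_1,\dots,\psi_p$ and an ordered set $\mathcal C$ of $p$ column indices of $X$, generated by the rule below. The stage-$0$ list is empty.

For a given list, let $A(z)$ have rows $\nabla\psi_j(z)X(z)$. Let $\Delta=\det A_{\mathcal C}$, with $\Delta=1$ when $p=0$. For $\alpha\notin\mathcal C$, let $v_\alpha(z)$ have entry $\Delta$ in position $\alpha$, entries $-\operatorname{adj}(A_{\mathcal C})A_\alpha$ in positions $\mathcal C$, and zeros elsewhere. Then $Av_\alpha=0$, and $Y_\alpha=Xv_\alpha$ is a smooth vector field. Wherever $\Delta\ne0$, every vector $a$ satisfies
$$
\Big\|a-\Delta^{-1}\sum_{\alpha\notin\mathcal C}a_\alpha v_\alpha\Big\|=\|A_{\mathcal C}^{-1}Aa\|\le\frac{C\|Aa\|}{|\Delta|}.\tag{7}
$$

For $p<P$, a successor list is obtained by choosing $\alpha\notin\mathcal C$ and $j\in\{1,\dots,N\}$. One appends $\alpha$ to $\mathcal C$ and sets $\psi_{p+1}=Y_\alpha^{j-1}\varphi_{p+1}$. By the bordered determinant formula, the new determinant is
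$$
\Delta_{\rm new}=\nabla\psi_{p+1}\,Xv_\alpha=Y_\alpha^j\varphi_{p+1}.\tag{8}
$$

There are finitely many lists. On $Z$, the fields $Y_\alpha$ of stage $p$ depend only on $q_1,\dots,q_p$. We require (6) for each such field, with $\varphi=\varphi_{p+1}$ and $i=i_{p+1}$. For fixed $\beta$, this is a closed condition on all the polynomials, so each requirement defines a Borel set. By Lemma 2 and Fubini's theorem, all requirements hold almost everywhere. Fix such a sensor map $c$.

**Third, we choose the depth.** Define integer functions $b_p$ by backward recursion, starting from $b_P(e)=2e+3$. For $p<P$ and $e\ge0$, set
$$
e_N=\kappa e+1,\qquad e_{j-1}=b_{p+1}(e_j)\quad(j=N,\dots,1),\qquad b_p(e)=e_0.\tag{9}
$$
By induction, $b_p(e)\ge2e+3$ and $e_0\ge\dots\ge e_N\ge e$. Let $b=b_0(0)$, which depends only on $N$ and $P$.

**Finally, we prove (3).** Suppose it fails, so that $|\varphi_p(z(t))|\le\tau^b$ for all $p$ and $t$. We claim that for each $p=0,\dots,P$ there are a stage-$p$ list, an integer $e\ge0$, a level-$(e+1)$ interval $I$ and a time $t\in I$ with
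$$
b_p(e)\le b,\qquad|\Delta(z(t))|\ge\tau^e,\qquad\max_I|\psi_j(z)|\le\tau^{b_p(e)}\quad(j\le p).\tag{10}
$$
For $p=0$, take $e=0$ and $I=[0,\tau]$.

Assume (10) holds at stage $p$. Since $b\ge b_p(e)\ge2e+3$, Lemma 1(i) applies to $I$ and gives $\|A(z(t))a\|\le C\tau^{e+1}$ for each test vector. By (7), at $z(t)$,
$$
\Big\|a-\Delta^{-1}\sum_{\alpha\notin\mathcal C}a_\alpha v_\alpha\Big\|\le C\tau.\tag{11}
$$

Suppose $p<P$, and let $i=i_{p+1}$. Lemma 1(ii) and (11) give an index $\alpha$ with $\|Y_\alpha^{(i)}(z(t))\|\ge\tau^e/C$. For small $\tau$, (6) then gives
$$\max_{0\le j\le N}|Y_\alpha^j\varphi_{p+1}(z(t))|>\tau^{\kappa e+1}=\tau^{e_N}.$$
So there is a least $j$ with $\max_I|Y_\alpha^j\varphi_{p+1}(z)|>\tau^{e_j}$. We have $j\ge1$, because $|\varphi_{p+1}|\le\tau^b\le\tau^{e_0}$.

Pass to the successor list given by $(\alpha,j)$. Replace $e$ by $e_j$, replace $t$ by a time attaining this maximum, and replace $I$ by a level-$(e_j+1)$ subinterval containing that time. The determinant bound in (10) follows from (8). The new function $\psi_{p+1}$ is bounded by $\tau^{e_{j-1}}$ because $j$ is least. The earlier functions are bounded by $\tau^{e_0}\le\tau^{e_{j-1}}$. Since $e_{j-1}=b_{p+1}(e_j)\le b$, (10) holds at stage $p+1$.

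At stage $P$, the kernel of $A(z(t))$ has codimension $P$. By (11), it is within $C\tau$ of every test vector. This contradicts Lemma 1(iii) for small $\tau$. All constants are uniform because there are finitely many lists. ∎

### B. The Observer-Controller

Fix a sensor map $c$ satisfying Theorem 2, and a piecewise continuous desired input $u_{des}(t)\in\mathcal U$. Take $\varepsilon\le\min\{\rho,\mu/(\mu+M)\}$ so small that $\{0\le h\le2\varepsilon\}$ lies within $\rho$ of $\Sigma$. Set
$$T=\varepsilon/M,\qquad\tau\in[\varepsilon T/2,\ \varepsilon T]\ \text{ with }1/\tau\text{ an integer},\qquad\eta=\tau^b/4.$$
For small $\varepsilon$, Theorem 2 applies, and $\bar v\le\varepsilon^{2b+1}$ implies $\bar v\le\eta/2$.

Let $\Lambda>0$ bound the speed of $c(x(t))$ while $x\in\Omega$. Put $L=\lceil(4\Lambda T/\eta)^2\rceil$ and $\omega=L/T$. The observer is the linear cascade
$$
\dot\zeta_j=\omega(\zeta_{j-1}-\zeta_j),\qquad\zeta_j(0)=y(0),\qquad j=1,\dots,L,\tag{12}
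$$
where $\zeta_0=y$. Its dimension is $O(\varepsilon^{-4b})$.

Time is divided into periods of length $T$. The controller applies the probe during the first $\tau$ time units of each period. At a later phase $s\in[\tau,T)$, it reconstructs the output recorded during the probe. For $\sigma\in[0,\tau]$, let $\hat y(\sigma)$ be the value at $s-\sigma$ of the piecewise linear interpolant of the points $(j/\omega,\zeta_j)$, $j=0,\dots,L$. Define
$$
r_\nu=\inf_{\xi\in\mathcal T_\nu}\ \max_{\sigma\in[0,\tau]}\|\hat y(\sigma)-c(\xi(\sigma))\|,\qquad
\theta_\nu=\min\{1,(2-r_\nu/\eta)_+\}.
$$
Each $\mathcal T_\nu$ is nonempty because $M\tau\le\rho$. With $K=(\operatorname{diam}\mathcal U/\mu)^2$, the input is
$$
\pi(t,\zeta,y)=\operatorname*{argmin}_{u\in\mathcal U}\ \|u-u_{des}(t)\|^2+K\sum_\nu\theta_\nu\big(3\mu-H(x^\nu,u)\big)_+^2.\tag{13}
$$
This program is always feasible. If $\mathcal U$ is a polytope, slack variables turn it into a quadratic program.

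*Proof of Theorem 1(a).* **First, we prove regularity.** Each $r_\nu$ is continuous in the phase and Lipschitz in $(\zeta,y)$, so the same holds for $\theta_\nu$. The objective in (13) is strongly convex. Its gradient is Lipschitz in $(\theta,u_{des})$, uniformly on $\mathcal U$. Adding the variational inequalities of two minimizers shows that the minimizer is Lipschitz in $(\theta,u_{des})$. Thus $\pi$ has the stated regularity and the closed loop has unique solutions.

**Second, we find a common safe input.** Call a cell *listed* if $\theta_\nu>0$, that is, $r_\nu<2\eta$. If $\ell+1$ pairwise distant cells were listed, they would contain trajectories with outputs within $4\eta=\tau^b$ of one another, contrary to (3).

A maximal family of pairwise distant listed cells therefore has at most $\ell$ members. By (2), some $u^*\in\mathcal U$ has $H\ge4\mu$ at their centers. Every listed center is within $7\rho$ of one of these. By (N1), $H(x^\nu,u^*)\ge3\mu$ for every listed cell.

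The objective in (13) is at most $(\operatorname{diam}\mathcal U)^2$ at $u^*$. Hence $\theta_\nu=1$ implies $H(x^\nu,\pi)\ge2\mu$, and (N1) gives
$$
\theta_\nu=1\quad\Longrightarrow\quad H(x,\pi)\ge\mu\ \text{ for all }x\in B_\nu.\tag{14}
$$

**Third, we bound the observer error.** Extend $x$ and $y$ to negative times by their initial values. Then $\zeta_j(t)=\mathbb E\,y(t-\Gamma_j)$, where $\Gamma_j$ is a sum of $j$ independent exponential variables of rate $\omega$. Its mean is $j/\omega$ and its standard deviation is at most $T/\sqrt L$. As long as $x$ has stayed in $\Omega$,
$$\|\zeta_j(t)-c(x(t-j/\omega))\|\le\bar v+\Lambda T/\sqrt L.$$
Interpolation adds at most $\Lambda T/L$. So $\hat y$ is within $\eta$ of the noise-free output during the latest probe.

**Finally, we prove safety.** Suppose a period starts at $t_0$, with $h(x(t_0))\ge\varepsilon$ and $x\in\mathcal S$ up to that time. During the period, the state moves by at most $MT=\varepsilon\le\rho$ and $h$ changes by at most $\varepsilon$. So the state stays in $\mathcal S$. It remains to show that $h(x(t_0+T))\ge\varepsilon$.

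This is immediate if $h(x(t_0))\ge2\varepsilon$. Otherwise, $x(t_0)$ is within $2\rho$ of some $x^\nu$, and the state stays in $B_\nu$ throughout the period. Its trajectory during the probe belongs to $\mathcal T_\nu$. Thus $r_\nu\le\eta$ and $\theta_\nu=1$ for the rest of the period. By (14),
$$h(x(t_0+T))-h(x(t_0))\ge\mu(T-\tau)-M\tau\ge0.$$
Induction over the periods completes the proof. ∎

*Remark 1.* The listed cells act as the bounded-error set of [4] near the boundary. They form at most $\ell$ small clusters, which may be far apart. Here the existence of a common safe input follows from the sensor count, with no sign condition on $L_gh$.

*Remark 2.* The probe occupies a fraction at most $\varepsilon$ of the time. Outside it, $\pi=u_{des}$ whenever $H(x^\nu,u_{des})\ge3\mu$ for every listed cell. In particular, this holds when no cell is listed.

### C. Fewer Sensors Do Not Suffice

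*Proof of Theorem 1(b).* **First, we choose conflicting states.** Since $\mu_{\ell+1}<0<\mu_\ell$, there are distinct $x_0,\dots,x_\ell\in\Sigma$ with $\max_u\min_iH(x_i,u)<0$. After a small perturbation within $\Sigma$, the rank condition holds at each of them. By the minimax theorem, there are weights $\lambda_i\ge0$ summing to one, and a constant $\gamma>0$, such that
$$\sum_i\lambda_iH(x_i,u)\le-3\gamma\quad\text{for all }u\in\mathcal U.$$

The disturbances attaining the minimum in $H(x_i,u)$ can be chosen independently of $u$. Perturb them to obtain $d_i\in\operatorname{int}\mathcal D$ and $w_i\in\mathcal W$ with
$$
\sum_i\lambda_i\nabla h(x_i)F(x_i,u,d_i,w_i)\le-2\gamma\quad\text{for all }u\in\mathcal U.\tag{15}
$$
The matrix $[\,f+g_ww\ \ g\ \ g_2\,](x_i)$ has full column rank for $w$ outside a proper algebraic set, and we choose $w_i$ outside that set. Then $F(x_i,0,d_i,w_i)$ and the columns of $g(x_i)$ and $g_2(x_i)$ are linearly independent.

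**Second, we choose the sensor derivatives.** Let $s=\lfloor k_2/\ell\rfloor$, and suppose for now that $n_y=k+s$. Since $(\ell+1)s\le k_2+s$, the last $k_2+s$ output indices contain disjoint sets $J_0,\dots,J_\ell$ of size $s$. Choose $L_i\in\mathbb R^{n_y\times n}$ that sends:

- $F(x_i,0,d_i,w_i)$ and the last $m-k_1$ columns of $g(x_i)$ to zero;
- the columns of $g_1(x_i)$ to the first $k_1$ coordinate vectors, in order;
- the columns of $g_2(x_i)$ to the $k_2$ remaining coordinate vectors with indices outside $J_i$.

Then
$$L_iF(x_i,u,d_i+\delta_i,w_i)=(u',0)+G_i\delta_i,\qquad G_i=L_ig_d(x_i).$$
Copy $i$ can assign freely all coordinates of $G_i\delta_i$ outside $J_i$. Each coordinate is therefore free in at least $\ell$ of the $\ell+1$ copies. It follows that
$$
\delta=(\delta_0,\dots,\delta_\ell)\ \longmapsto\ (G_i\delta_i-G_0\delta_0)_{i=1}^{\ell}\tag{16}
$$
is onto. If $n_y<k+s$, delete the same rows from every $L_i$. The map (16) remains onto.

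**Third, we keep the outputs equal.** For a sensor map $c$, let $\Phi_c(z)=(c(z_i)-c(z_0))_{i=1}^\ell$. Under a common input $u$ and disturbances $(d_i+\delta_i,w_i)$,
$$\tfrac{d}{dt}\Phi_c=\alpha_c(z,u)+\Gamma_c(z)\delta,$$
where $\alpha_c$ and $\Gamma_c$ depend on $c$ only through the derivatives $Dc(z_i)$. When $z_i=x_i$ and $Dc(z_i)=L_i$ for all $i$, we have $\alpha_c=0$ for every $u$, and $\Gamma_c$ is the map (16).

By continuity and (15), there is $r\in(0,1/2)$ with the following properties. The closed balls $O_i$ of radius $2r$ about $x_i$ are disjoint. If $\|Dc-L_i\|<r$ on each $O_i$, then for all $z\in\prod_i O_i$ and $u\in\mathcal U$:

- $\Gamma_c$ is onto, and $\delta=-\Gamma_c^T(\Gamma_c\Gamma_c^T)^{-1}\alpha_c$ satisfies $d_i+\delta_i\in\mathcal D$;
- with this choice of $\delta$, $\Phi_c$ is constant and $V=\sum_i\lambda_ih(z_i)$ satisfies $\dot V\le-\gamma$.

This feedback $\delta$ is smooth in $z$, so it defines a joint trajectory for every measurable input. States starting within $r$ of $x_i$ stay in $O_i$ until time $t^*=r/M$.

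Assumption 1 implies $\nabla h\ne0$ on $\Sigma$. Choose $\tilde x_i$ within $r/2$ of $x_i$ with $0<h(\tilde x_i)<\gamma t^*$, and put $\varepsilon_0=\frac12\min_ih(\tilde x_i)$. Let $c^0$ be smooth and equal to $L_i(x-\tilde x_i)$ on $O_i$.

The map $\Phi_{c^0}$ vanishes at $(\tilde x_i)_i$ and has surjective derivative there. By the implicit function theorem, this zero persists under $C^1$-small perturbations. So for every $c$ in a $C^1$-neighborhood of $c^0$, the derivative bounds above hold and there is $z(0)$ with
$$\Phi_c(z(0))=0,\qquad\|z_i(0)-x_i\|<r,\qquad\varepsilon_0<h(z_i(0))<\gamma t^*.$$
For every input, the $\ell+1$ noise-free outputs then coincide on $[0,t^*]$, and $V(z(t^*))<0$.

**Finally, we close the loop.** Fix $\bar v>0$ and a causal controller. Divide $[0,t^*]$ into short intervals. On each, hold $y$ equal to the common noise-free output at the start of the interval. Causality determines the input on that interval, and the third step determines the joint trajectory.

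If the intervals are short enough, $\|y-c(z_i)\|\le\bar v$ for every $i$. Each $z_i$ is then an admissible closed-loop trajectory starting in $\mathcal S_{\varepsilon_0}$. Since $V(z(t^*))<0$, at least one of them leaves $\mathcal S$. ∎

*Remark 3* (Safety can need fewer sensors than estimation). The construction of equal outputs does not use the conflict (15). Applied to two states, under the rank condition, it gives an open set of sensor maps with $k+k_2$ outputs for which two separated states remain indistinguishable for a fixed time under every input. If $\ell\ge2$ and $k_2\ge1$, then $n^*\le k+k_2$. Almost every sensor map in that open set is therefore lossless.

*Remark 4* (The value of co-design). Suppose $k_2=0$. Theorem 2 does not use the maximality of $\ell$, so it holds with $\ell$ replaced by $1$. Under the probe, $k+1$ generic sensors thus separate any two distant cells. Under a constant input $u$, the construction above applies with drift $f+gu$ and all $k$ channels treated as unmatched. Given the rank condition, an open set of sensor maps with $2k$ outputs then confuses two separated states. The saving on matched disturbances comes from the choice of input.

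## IV. Examples

### 1) Planar Quadrotor

The planar quadrotor of [4] has six states, unit mass and a disturbance force in a disk of radius $2$ N. In body coordinates, one component of this force is aligned with the thrust and the other is lateral, so $k_1=k_2=1$.

Suppose $\mathcal U$ is a box with a thrust range wider than $4$ N, and take any compact safe set satisfying Assumption 1. Four generic sensors suffice, and three suffice if $\ell=2$. If the force is instead rate-bounded, it can be placed in $w$, and one generic sensor suffices.

### 2) Every Case of the Formula Occurs

Let $1\le\ell\le m$, $k_1\le m$, $n_w=0$ and $n=m+k_2+1$. Consider
$$\dot x=-\beta(x)x+(u+Ed,\ d'',\ 0),\qquad h=\tfrac12(1-\|x\|^2),$$
with $\|u\|\le1$ and $\|d\|\le1/(4\ell)$. Let $p_0,\dots,p_\ell\in\mathbb R^m\times\{0\}$ be unit vectors forming a regular simplex centered at the origin, and set
$$\beta(x)=-\frac1{2\ell}+K\prod_i\|x-p_i\|^2.$$

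The average of $H(p_i,u)$ over $i$ is at most $-1/(2\ell)$, so $\mu_{\ell+1}<0$. Now fix small disjoint neighborhoods of the vertices. Any $\ell$ boundary states miss the neighborhood of some $p_j$. Since $p_i^Tp_j=-1/\ell$ for $i\ne j$, the input $p_j$ is strictly safe near the other vertices. For large $K$, it is also strictly safe away from all vertices. Hence $\mu_\ell>0$.

Assumption 2 holds with $u_0=0$. The rank condition holds wherever $\beta(x)x_n\ne0$, which is a dense subset of the sphere. So the answer to Problem 1 for this system is exactly $n^*$.

### 3) A Nearly Known Initial State

Theorem 1(b) uses uncertainty about $x(0)$. For the following system, $2k$ sensors can fail however small that uncertainty is. Let $x=(x_1,x_2,x_3)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$ and
$$\dot x_1=x_1+u,\qquad\dot x_2=-x_2+d,\qquad\dot x_3=-x_3+x_1d,$$
with $|u|\le3$, $\|d\|\le1/2$ and $h=\frac12(1-\|x\|^2)$. Here $\mu_1\ge1-\sqrt2/2$ and $\ell=1$, so $n^*=2k+1$.

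Let $c$ be within $\sigma$ of $(x_2,x_3)$ in the $C^2$ norm on the ball of radius $2$, with $\sigma$ small. Its level sets are curves, so every open ball in $\mathcal S$ contains distinct $x,\tilde x$ with $c(x)=c(\tilde x)$. For such a pair, $\Delta=x_1-\tilde x_1\ne0$ and the other coordinates differ by $O(\sigma|\Delta|)$.

Apply disturbances $d$ and $d-\Delta a$ to the two states. After division by $\Delta$, equality of the output derivatives reads
$$(a,\ d+\tilde x_1a)+\mathcal R(a,d)=0,$$
where $\mathcal R$ is affine with coefficients of size $O(\sigma)$, uniformly in $u$. This equation has a unique solution of size $O(\sigma)$, which is smooth in the states. Both disturbances are therefore admissible.

The outputs stay equal while $\Delta(t)=e^t\Delta(0)$, so one state leaves $\mathcal S$. Closing the loop as in Section III-C shows that, for any $\bar v>0$, no causal controller is safe from any open ball of initial states.

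## V. Conclusion

For smooth systems with a compact, strictly certified safe set and sufficient actuator authority, $k_1+k_2+\lfloor k_2/\ell\rfloor+1$ generic sensors recover the interior of the safe set as the noise vanishes. For nondegenerate systems, no smaller number does.

The result concerns generic sensors, which may depend on every state variable. Specially designed sensors may be fewer. The exponent $b$ is very large, and evaluating the residuals $r_\nu$ requires trajectory optimization, so no claim of real-time efficiency is made. The best exponent, the exact count for degenerate systems, and the count for sensors restricted to part of the state are not determined here.
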